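# How far can one tune? Learning rates that never diverge for shallow ReLU nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest curvature $\alpha^*$ of the training loss of a shallow ReLU network has a closed form, and $1/\alpha^*$ has been proposed as a learning rate that needs no tuning. The loss is not smooth, however, and the usual descent argument does not apply. We ask for the largest multiple of $1/\alpha^*$ at which gradient descent stays bounded for all inputs, labels and initial weights. For a network that sums $k$ ReLU neurons, this limit is shown to lie in $(8/3,3]$ at every width, above the classical value $2$. It depends on the width: it equals $3$ for $k\le3$ and is strictly smaller than $3$ for every $k\ge8$. If some neurons are subtracted and the rest are added, the limit is exactly $2$.

## I. Introduction

When a loss has an $\alpha$-Lipschitz gradient, Gradient Descent (GD) decreases it at every learning rate below $2/\alpha$. A quadratic loss shows that GD can diverge at any larger rate [2].

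Tholeti and Kalyani [1] used this principle to tune shallow networks. For a sum of $k$ ReLU neurons, they computed the largest Hessian eigenvalue $\alpha^*$ over all activation patterns. Their search starts at $1/\alpha^*$ and doubles the rate after each accepted trial. Its guarantee against divergence rests on treating $\alpha^*$ as a gradient Lipschitz constant. But the gradient jumps when a neuron switches on or off, and GD on such losses need not descend [3].

Training beyond the classical limit has been studied as the edge of stability [4] and the catapult phase [5]. For ReLU networks, there are necessary conditions on the rate for convergence [7], and analyses of one or two neurons on a population loss [8], [9]. The closest work is that of Meltzer, Chen and Liu [6], who train both layers and prove non-divergence at large rates by showing that the weight norm decreases. Their main ReLU guarantee is for a single data point.

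Boundedness without descent is the subject of the perceptron cycling theorem [10] and of results on products of projections [11]–[13]. The latter cover relaxation parameters below $2$, where each step is nonexpansive. We know of no earlier guarantee above $2/\alpha^*$ that covers ReLU networks of every width with arbitrary data and initialization.

### A. Motivation

A rate computed from $\alpha^*$ is most useful if it can be trusted without a trial run. This raises two questions. Is $1/\alpha^*$ in fact safe from divergence? If so, by what factor can it be multiplied before some data set makes GD diverge?

### B. Contributions

We answer the first question positively. We determine the factor exactly in two cases, and to within $1/3$ in the others.

| Network | Limiting value of $\eta\alpha^*$ |
|---|---|
| Sum of $k\le3$ neurons | exactly $3$ |
| Sum of $4\le k\le7$ neurons | in $(8/3,\,3]$ |
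| Sum of $k\ge8$ neurons | in $(8/3,\,3-\varepsilon_0]$, for an absolute $\varepsilon_0>0$ |
| Output weights $\pm1$, both signs present | exactly $2$ |

The main results are the guarantee at every width (Theorem 1) and the drop of the limit in wide networks (Theorem 3). Theorem 1 makes no assumption on the labels, so the loss may be nonconvex and nonsmooth.

Several techniques are borrowed. The induction on dimension in Lemma 3 follows [10]–[12]. Lyapunov functions built from quadratic inequalities are standard [14]. The proof of Theorem 3 uses Fourier analysis of cycles, as in [15], and interpolation by a symmetric matrix, as in [16].

### C. Notation

The Euclidean and spectral norms are written $\|\cdot\|$. The ReLU function is $s(z)=\max(0,z)$, applied entrywise, and $\mathbb I$ is the indicator function. The pseudoinverse of $B$ is $B^+$.

## II. Definitions and Background

Let $X\ne0$ be the $N\times d$ matrix with rows $x(i)^T$, and let $y\in\mathbb R^N$ hold the labels. For weights $w=(w^1,\dots,w^k)$ and fixed signs $v_j\in\{\pm1\}$, the loss is
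$$
l(w)=\frac1{2N}\sum_{i=1}^N\Big(\sum_{j=1}^k v_j\,s\big(x(i)^Tw^j\big)-y(i)\Big)^2 .
$$
We call the network *summing* if every $v_j=1$, as in [1], and *mixed* if both signs occur. GD uses the convention $s'(0)=1$. The constant derived in [1] can be written as
$$
\alpha^*=k\,\lambda_{\max}(X^TX/N).
$$

For a rate $\eta>0$, put $\theta=\eta\alpha^*$, $A=\sqrt{\eta/N}\,X$ and $b=\sqrt{\eta/N}\,y$. Then $k\|A\|^2=\theta$, and every pair $(A,b)$ with $A\neq0$ arises in this way. Let $D_j$ be the diagonal matrix with entries $\mathbb I\{(Aw^j)_i\ge0\}$, and define
$$
J=[\,v_1D_1A\ \cdots\ v_kD_kA\,],\qquad f=Jw=\sum_jv_j\,s(Aw^j).
$$
Then $\eta\,l(w)=\frac12\|f-b\|^2$ and $\|J\|^2\le\theta$, and GD reads
$$
w_{t+1}=w_t-J_t^T(f_t-b). \tag{1}
$$

The descent and convergence asserted in [1] for $\eta=1/\alpha^*$ do not hold in general. Take a summing network with inputs $\pm1$ in $\mathbb R$, both labelled $-1$, so that $\alpha^*=k$. If every weight equals $u/k\neq0$, the loss is $\frac14[(|u|+1)^2+1]$, and a step maps $u$ to $\frac12(u-\operatorname{sgn}u)$. From $u=1/5$, the first step increases the loss, and the iterates approach the cycle $\pm1/3$. We therefore ask for boundedness.

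**Definition 1.** A number $\theta>0$ is *safe* for a network if GD with $\eta=\theta/\alpha^*$ has bounded iterates for every $N$, $d$, $X$, $y$ and $w_0$. The *limit* of the network is the supremum of its safe values. The limit of the summing network of width $k$ is denoted by $c_k$.

**Lemma 1.** If $\theta$ is not safe, then no $\theta'>\theta$ is safe.

*Proof.* Take a divergent example and append a zero column to $A$. Then append the row $(0,\dots,0,\sqrt{\theta'/k})$ with label $0$, and initialize the new coordinate of every neuron at $-1$. The new point is never active, so the old coordinates evolve as before, while $k\|A\|^2=\theta'$. ∎

## III. Deriving the limit for a summing network

### A. Rates that are safe

Let $q_k(\theta)$ be the largest eigenvalue of
$$
\begin{pmatrix}\theta & s(1-\theta/k)\\ s(1-\theta/k) & \theta/k\end{pmatrix}.
$$
Note that $q_k(\theta)\ge\theta$.

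**Theorem 1.** If $\delta=3-q_k(\theta)>0$, then $\theta$ is safe for the summing network of width $k$. Moreover, for every $T\ge1$,
$$
\frac1T\sum_{t<T}l(w_t)\le\frac{16\|w_0\|^2}{\delta\eta T}+\frac{290}{\delta^2}\,l(0). \tag{2}
$$
The hypothesis holds for every $k$ when $\theta\le8/3$, and for every $\theta<3$ when $k\le3$.

For $\theta>2$, a step can increase $\|w\|$ even when the labels are zero. The following inequality allows such an increase to be charged to the next step. It is the only place where the signs $v_j=1$ are used.

**Lemma 2.** Consider two weight vectors $w,w'$ of a summing network, with associated $J,f$ and $J',f'$. Put $h=J^Tf$ and $h'=J'^Tf'$. Then
$$
\|h-h'\|^2+2f'^TJ'w\le q_k(\theta)\big(\|f\|^2+\|f'\|^2\big).
$$

*Proof.* Let $S_i$ and $S_i'$ be the sets of neurons active on point $i$ under $w$ and $w'$. The $j$th block of $h-h'$ is $A^T(D_jf-D_j'f')$, and $\|A\|^2=\theta/k$. Hence the left side is at most $\sum_iQ_i$, where
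$$
Q_i=\frac\theta k\sum_{j=1}^k\big(f_i\,\mathbb I\{j\in S_i\}-f_i'\,\mathbb I\{j\in S_i'\}\big)^2+2f_i'\sum_{j\in S_i'}(Aw^j)_i .
$$
Let $M$ and $m$ be the larger and the smaller of $f_i$ and $f_i'$. Both are nonnegative, so each of the $k$ squares is at most $M^2$.

If $S_i\cap S_i'=\emptyset$, the last sum is nonpositive, and $Q_i\le\theta M^2$.

Otherwise, one of the squares equals $(M-m)^2$, and the last sum is at most $f_i$. Therefore
$$
Q_i\le\frac\theta k\big[(k-1)M^2+(M-m)^2\big]+2Mm=\theta M^2+2\Big(1-\frac\theta k\Big)Mm+\frac\theta k m^2 .
$$
In both cases, $Q_i\le q_k(\theta)(M^2+m^2)$. ∎

This will give a function that decreases whenever the output $f_t$ is large. A small output does not imply small weights, so we also need a cycling lemma.

**Lemma 3.** Let $w_{t+1}=w_t-J_t^T(J_tw_t-b)$, where the matrices $J_t$ belong to a finite set. For a fixed $\chi\in\{0,\frac12\}$, put
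$$
V_t=\|w_t\|^2+\chi\big(\|J_t^TJ_tw_t\|^2-\|J_tw_t\|^2\big).
$$
Suppose that there are constants $a>0$ and $C\ge0$ such that
$$
V_{t+1}\le V_t-a\|J_tw_t\|^2+C\quad\text{for all }t. \tag{3}
$$
Then the sequence $(w_t)$ is bounded.

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Write $q=q_k(\theta)$, so that $\theta\le q<3$. Since $w^Th=\|f\|^2$, the function of Lemma 3 with $\chi=\frac12$ is
$$
V=\|w\|^2-\tfrac12\|f\|^2+\tfrac12\|h\|^2=\tfrac78\|w\|^2+\tfrac12\big\|h-\tfrac12w\big\|^2. \tag{4}
$$
Let $w,w'$ be consecutive iterates and put $e=J^Tb$, so that $w'=w-h+e$. Expanding,
$$
\|w'\|^2-\|w\|^2=-2\|f\|^2+\|h\|^2+2b^T(I-JJ^T)f+\|e\|^2 .
$$
Also, $h'^Th=h'^T(w-w'+e)=f'^TJ'w-\|f'\|^2+h'^Te$. Put $R^2=\|f\|^2+\|f'\|^2$. Lemma 2 gives
$$
\tfrac12\|h\|^2+\tfrac12\|h'\|^2=\tfrac12\|h-h'\|^2+h'^Th\le\tfrac q2R^2-\|f'\|^2+h'^Te .
$$
Combining the last two displays with (4),
$$
V'-V\le-\tfrac\delta2R^2+2b^T(I-JJ^T)f+h'^Te+\|e\|^2 .
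$$
We have $\|J\|^2,\|J'\|^2\le3$ and $\|I-JJ^T\|\le2$. The last three terms are therefore at most
$$
4\|b\|\|f\|+3\|b\|\|f'\|+3\|b\|^2\le5\|b\|R+3\|b\|^2\le\frac\delta4R^2+\frac{34}\delta\|b\|^2,
$$
where we used $\delta\le3$. Thus
$$
V_{t+1}\le V_t-\frac\delta4\|f_t\|^2+\frac{34}\delta\|b\|^2. \tag{5}
$$
There are finitely many activation patterns, so Lemma 3 shows that $\theta$ is safe.

To obtain (2), sum (5) over $t<T$. Then use $V_T\ge0$, $V_0\le4\|w_0\|^2$, $\eta\,l(w_t)\le\|f_t\|^2+\|b\|^2$ and $\|b\|^2=2\eta\,l(0)$.

Finally, let $\theta<3$ and $x=\theta/k$. The condition $q<3$ is equivalent to
$$
\frac{s(1-x)^2}{3-x}<3-\theta. \tag{6}
$$
The left side is less than $1/3$, which covers $\theta\le8/3$. It vanishes if $x\ge1$. If $x<1$ and $k\le3$, it is less than $1-x\le k-\theta\le3-\theta$. ∎

By continuity of $q_k$, it follows that $c_k>8/3$. Evaluating (6) gives $c_4\ge2.97$, $c_5\ge2.92$, $c_{10}\ge2.80$ and $c_{20}\ge2.73$.

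### B. Rates that are not safe

**Theorem 2.** For every $k$ and every $\theta>3$, there is a data set with $N=d=3$ on which the loss of the summing network grows exponentially from an open set of initial weights. Hence $c_k\le3$, with equality for $k\le3$.

*Proof.* For small $\beta>0$, choose $\gamma>1$ with $(1+\gamma+\gamma^2)(1+\beta)=\theta$. Put
$$
g_1=\gamma+\beta,\qquad\beta'=g_1+\gamma\beta,\qquad g_0=1+\gamma\beta'.
$$
Let $G$ be the $3\times3$ matrix with diagonal entries $g_0$ and all other entries $-g_1$. Its eigenvalues are $g_0+g_1=\theta$, twice, and
$$
g_0-2g_1=(\gamma-1)^2+\beta(\gamma^2+\gamma-2)>0 .
$$
Take $A=(G/k)^{1/2}$ and $b=0$. If all neurons have $Aw^j=z$, a step maps $z$ to $z-Gs(z)$. In particular,
$$
(1,-\beta,-\beta')\ \mapsto\ \gamma\,(-\beta',1,-\beta),
$$
which is $\gamma$ times a cyclic shift of the starting point. The map is positively homogeneous and commutes with shifts, so this orbit grows as $\gamma^t$.

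Now perturb the initial weights by $\varepsilon$. While all neurons keep the signs of this orbit, they receive the same update, and their differences stay constant. Their mean, with the shift undone, follows the linear map
$$
(z_1,z_2,z_3)\mapsto\big(z_2+g_1z_1,\ z_3+g_1z_1,\ (1-g_0)z_1\big).
$$
Its characteristic polynomial is $\lambda^3-g_1\lambda^2-g_1\lambda+g_0-1$, which at $\beta=0$ equals $(\lambda-\gamma)(\lambda^2-\gamma)$. For small $\beta$, the eigenvalue $\gamma$ is therefore simple and dominant, and the perturbation at time $t$ is $O(\varepsilon\gamma^t)$. Every entry of the unperturbed orbit has modulus at least $\min(1,\beta)\gamma^t$. For small $\varepsilon$, induction shows that the signs persist, so the loss grows as $\gamma^{2t}$. ∎

### C. Wide networks

In the preceding example, all neurons switch together. One might expect this to be the worst case, since the curvature is largest when all neurons are active. That expectation fails for wide networks.

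**Theorem 3.** There is an absolute constant $\varepsilon_0>0$ such that $c_k\le3-\varepsilon_0$ for every $k\ge8$.

*Proof.* See Appendix B. ∎

The mechanism is that one neuron can switch on a step ahead of the others. Since it forms only a fraction $1/k$ of the network, it can raise the output while contributing little gradient. The proof combines data points on which this happens with data points that are active once in six steps.

## IV. Deriving the limit for a mixed network

With both signs present, the output can oscillate around zero while all neurons remain active. This removes the entire gain over the classical limit.

**Theorem 4.** The limit of every mixed network is exactly $2$.

*Proof.* Let $\theta<2$. By (1),
$$
\|w_{t+1}\|^2-\|w_t\|^2\le-2f_t^T(f_t-b)+\theta\|f_t-b\|^2\le-\frac{2-\theta}2\|f_t\|^2+C
$$
for a constant $C$. Lemma 3 with $\chi=0$ shows that $\theta$ is safe. This half is the analogue of the results in [12], [13].

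For the converse, let $\mu_1$ and $\mu_2$ be the fractions of positive and negative neurons, and put $\rho=2k$. Take $b=0$, and let $\sqrt kA$ have the four rows
$$
\tfrac1{\sqrt2}\big(1,\pm\sqrt\Lambda\big),\qquad\sqrt\varepsilon\,\big(-1/\rho,\pm1\big).
$$
Then $\theta=\max(1+2\varepsilon/\rho^2,\ \Lambda+2\varepsilon)$. Give the positive neurons the weight $(m_1,n_1)$ and the negative neurons the weight $(m_2,-n_2)$, normalized by
$$
m_1+m_2=\rho,\qquad\mu_1n_1+\mu_2n_2=1.
$$

We look for weights with the following activations. All neurons are active on the first two rows. Only the positive neurons are active on $\sqrt\varepsilon(-1/\rho,1)$, and only the negative ones on $\sqrt\varepsilon(-1/\rho,-1)$.

Put $M=\mu_1m_1-\mu_2m_2$ and $r_j=\mu_j(n_j-m_j/\rho)$. With these activations, a step reflects the second coordinate and multiplies the weights by $\gamma$ exactly when
$$
\begin{aligned}
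(\gamma-1)m_1&=-M+\varepsilon r_1/\rho, & (\gamma+1)n_1&=\Lambda+\varepsilon r_1,\\
(\gamma-1)m_2&=M+\varepsilon r_2/\rho, & (\gamma+1)n_2&=\Lambda+\varepsilon r_2 .
\end{aligned}\tag{7}
$$
At $\varepsilon=0$, a solution is $\gamma=1$, $\Lambda=2$, $n_1=n_2=1$, $m_1=\mu_2\rho$, $m_2=\mu_1\rho$. There, $m_j\ge2>\sqrt2$ and $r_j=\mu_j^2>0$, so the required activations hold with strict inequalities.

The linearization of (7) in $(\gamma,\Lambda,m_1,n_1)$ at this solution is nonsingular. Indeed, the two left equations force $\dot\gamma=\dot m_1=0$. The two right equations then give $2\dot n_j=\dot\Lambda$, and the normalization makes these vanish.

By the implicit function theorem, (7) has a solution with the same activations for small $\varepsilon>0$. Adding the left equations gives $(\gamma-1)\rho^2=\varepsilon(r_1+r_2)>0$. The data set is invariant under the reflection, so the weights grow as $\gamma^t$. As $\varepsilon\to0$ we have $\theta\to2$, and Lemma 1 shows that no $\theta>2$ is safe. ∎

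## V. Consequences for the search

For the single-hidden-layer ReLU network of [1], the starting rate $1/\alpha^*$ never diverges, and neither does its first doubling. The second doubling, $4/\alpha^*$, can diverge at every width. If boundedness is the aim, the search can start at $8/(3\alpha^*)$ with no further computation. This improvement is lost as soon as one of several output weights changes sign.

Boundedness is weaker than the monotonicity test used in that search, which can reject even $1/\alpha^*$, as Section II shows. Inequality (2) controls the area under the loss curve, which is the "best trace" criterion of [1].

These limits concern the worst case. A particular data set may tolerate larger rates, and a search remains useful for finding them.

## VI. Concluding remarks

The curvature $\alpha^*$ does not give descent for a ReLU network, but it does certify boundedness. For a summing network, the certificate extends past $2/\alpha^*$, by an amount that depends on the width.

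We have not determined $c_k$ exactly for $k\ge4$, nor whether $c_k=3$ for $4\le k\le7$. The proof of Theorem 3 gives no numerical value for $\varepsilon_0$. The bound on individual iterates from Lemma 3 depends on the geometry of the data, unlike the averaged bound (2).

## Appendix A: Proof of Lemma 3

All constants below depend only on the finite set of matrices, $b$, $a$ and $C$. For $t_0\le t_1$, let $\mathcal U(t_0,t_1)$ be the sum of the ranges of $J_t^T$ over $t_0\le t<t_1$. We prove by induction on $m$ that there are $\epsilon_m>0$ and $B_m\ge0$ such that
$$
\dim\mathcal U(t_0,t_1)\le m\ \Longrightarrow\ V_{t_1}\le V_{t_0}-\epsilon_m\|w_{t_1}-w_{t_0}\|^2+B_m. \tag{8}
$$
Taking $m$ to be the full dimension then gives $V_t\le V_0+B_m$. This proves the lemma, because $V_t\ge\frac78\|w_t\|^2$ by completing the square as in (4).

For $m=0$, we have $w_{t_1}=w_{t_0}$. If $t_1>t_0$, then $V_{t_1-1}=V_{t_0}$, so (3) gives (8) with $B_0=C$.

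Now let $\mathcal U=\mathcal U(t_0,t_1)$ have dimension $m\ge1$, and write $\epsilon=\epsilon_{m-1}$ and $B=B_{m-1}$. Let $P$ be the orthogonal projection onto $\mathcal U$. The vector $(I-P)w_t$ is constant on $[t_0,t_1]$, so
$$
E_t=V_t-\|(I-P)w_t\|^2
$$
has the same increments as $V_t$ there. For $t_0\le t<t_1$ we have $J_t=J_tP$. Thus $E_t$ is the expression for $V_t$ with $Pw_t$ in place of $w_t$, and
$$
\tfrac78\|Pw_t\|^2\le E_t\le K\|Pw_t\|^2 \tag{9}
$$
for a constant $K$.

Starting at $t_0$, cut off successive shortest blocks $[\sigma,\sigma')\subseteq[t_0,t_1)$ with $\mathcal U(\sigma,\sigma')=\mathcal U$. There is at least one block. The remaining interval, possibly empty, spans a space of dimension less than $m$.

Fix a block and a time $t$ in it. Apply the induction hypothesis from $\sigma$ to $t$, and (3) at time $t$. If $t<\sigma'-1$, also apply the induction hypothesis from $t+1$ to $\sigma'-1$, and (3) at time $\sigma'-1$. Minimality of the block permits both uses of the hypothesis. We obtain
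$$
E_{\sigma'}\le E_\sigma-\epsilon\|w_t-w_\sigma\|^2-a\|J_tw_t\|^2+2B+2C .
$$
Since $\|J_tw_\sigma\|\le\|J_tw_t\|+\|J_t\|\|w_t-w_\sigma\|$, the two subtracted terms together are at least a positive constant times $\|J_tw_\sigma\|^2$.

The matrices of the block have common kernel $\mathcal U^\perp$, and only finitely many sets of matrices can occur. Hence $t$ can be chosen so that $\|J_tw_\sigma\|$ is at least a positive constant times $\|Pw_\sigma\|$. By (9), there is a constant $\kappa\in(0,1)$ with
$$
E_{\sigma'}\le(1-\kappa)E_\sigma+2B+2C .
$$

Iterate this over the blocks, and apply the induction hypothesis to incomplete blocks. With $B'=(2B+2C)/\kappa+B$, this gives
$$
E_t\le E_{t_0}+B'\quad(t_0\le t\le t_1),\qquad E_{t_1}\le(1-\kappa)E_{t_0}+B' .
$$
By (9), both $\|Pw_{t_0}\|^2$ and $\|Pw_{t_1-1}\|^2$ are at most $\frac87(E_{t_0}+B')$. The last step has length at most a constant times $\|Pw_{t_1-1}\|+1$. Therefore $\|w_{t_1}-w_{t_0}\|^2\le K'(E_{t_0}+1)$ for a constant $K'$, and
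$$
V_{t_1}-V_{t_0}\le-\kappa E_{t_0}+B'\le-\frac\kappa{K'}\|w_{t_1}-w_{t_0}\|^2+\kappa+B' .
$$
Taking $\epsilon_m=\min(\epsilon,\kappa/K')$ and $B_m=\kappa+B'$ proves (8). ∎

## Appendix B: Proof of Theorem 3

We prescribe a growing orbit and then construct data that produce it.

### A. From patterns to data

A *pattern* is a real array $z=(z_{t,j})$ with no zero entries, indexed by times $t\in\mathbb Z_6$ and neurons $j\le k$. It describes one data point, whose preactivations are to be $\gamma^tz_{t,j}$. Define
$$
p_{t,j}=\mathbb I\{z_{t,j}>0\}\,\frac1k\sum_{j'}s(z_{t,j'}),\qquad u_{t,j}=z_{t,j}-\gamma z_{t+1,j}.
$$

For real sequences $z,p$ on $\mathbb Z_6$, again put $u_t=z_t-\gamma z_{t+1}$, and write $\hat z_m=\sum_tz_te^{-\mathrm i\pi mt/3}$. Define $F(z,p)\in\mathbb R\times\mathbb C\times\mathbb C\times\mathbb R$ by
$$
F_0=-\hat p_0\hat z_0-\frac{\gamma-1}\theta\hat z_0^2,\qquad F_m=\overline{(\hat p_m-\hat u_m/\theta)}\;\hat u_m\quad(m=1,2,3).
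$$
At $m=0$, the second formula would give $(\gamma-1)F_0$.

For a pattern, let $\langle z\rangle$ and $\langle p\rangle$ be the averages over neurons, and set
$$
\Phi_{\gamma,\theta}(z)=\Big(F\big(\langle z\rangle,\langle p\rangle\big),\ \frac1k\sum_jF\big(z_{\cdot,j}-\langle z\rangle,\ p_{\cdot,j}-\langle p\rangle\big)\Big)\in\mathbb R^{12}.
$$
Let $\mathcal K$ be the cone of vectors whose eight entries are all real and nonnegative.

**Lemma 4.** Let $\gamma>1$. If a nonempty finite list of patterns satisfies $\sum_z\Phi_{\gamma,\theta}(z)\in\mathcal K$, then $\theta$ is not safe for the summing network of width $k$.

*Proof.* Create one data point for each listed pattern and each element of $\mathbb Z_6\times S_k$, which acts by shifting time and permuting neurons. Let $Z,P,U$ be the $N\times6k$ matrices whose rows are the transformed arrays $z,p,u$. Put $B=P^TU$.

The matrix $B-U^TU/\theta$ commutes with the group. The space $\mathbb C^{6k}$ is an orthogonal sum of twelve inequivalent irreducible representations. Each is specified by a frequency $m\in\mathbb Z_6$ and by whether its vectors are constant or sum to zero across neurons.

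By Schur's lemma, the matrix acts as a scalar on each of them. If $\Pi$ is the corresponding projection, taking a trace shows that this scalar is a positive multiple of
$$
\sum_z(\Pi u)^*(\Pi p-\Pi u/\theta).
$$
Up to conjugation and positive factors, these sums are the entries of $\sum_z\Phi_{\gamma,\theta}(z)$. They are therefore real and nonnegative. Hence $B$ is symmetric and $U^TU\preceq\theta B$.

Put $G=UB^+U^T\succeq0$. Since $\ker B\subseteq\ker U$, we have $GP=UB^+B=U$. Also $G^2\preceq\theta G$, so $\|G\|\le\theta$.

Moreover, $U=Z(I-\gamma S)$ for a permutation matrix $S$, and $I-\gamma S$ is invertible because $\gamma>1$. Thus the columns of $Z$ lie in the range of $G$.

Take $A=(G/k)^{1/2}$ and $b=0$. Write $Z_{t,j}$ and $P_{t,j}$ for the columns indexed by $(t,j)$, and choose $w_0$ with $Aw_0^j=Z_{0,j}$. If $Aw_t^j=\gamma^tZ_{t,j}$ for all $j$, then (1) gives
$$
Aw_{t+1}^j=\gamma^t(Z_{t,j}-GP_{t,j})=\gamma^{t+1}Z_{t+1,j}.
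$$
The orbit is therefore unbounded. Since $k\|A\|^2\le\theta$, Lemma 1 completes the proof. ∎

### B. Enough patterns exist

Let $\mathcal F$ be the set of patterns in which the first $k-1$ neurons share one sequence.

**Lemma 5.** For $k\ge8$, the convex cone generated by $\Phi_{1,3}(\mathcal F)$ and $-\mathcal K$ is all of $\mathbb R^{12}$.

*Proof.* Suppose not. Then some nonzero linear functional $L$ is nonpositive on $\Phi_{1,3}(\mathcal F)$ and nonnegative on $\mathcal K$. Write $L=L_1+L_2$, according to the two halves of $\Phi$. We will show that $L=0$.

We may use arrays with zero entries, treated as inactive, because they are limits of patterns with the same $p$. Call an array *synchronized* if all neurons share one sequence. The second half of $\Phi$ then vanishes.

*Step 1: frequencies $0$ and $2$ in $L_1$.* The terms of $L_1$ involving these frequencies have the form
$$
\mu F_0+\nu\operatorname{Re}F_2+\sigma\operatorname{Im}F_2/\sqrt3,\qquad\mu\ge0 .
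$$
Put $\omega=e^{2\pi\mathrm i/3}$ and $e=3\langle p\rangle-\langle u\rangle$. In the first half of $\Phi$, we have $F_m=\frac13\overline{\hat e_m}\,\widehat{\langle u\rangle}_m$ for $m=1,2,3$.

Start with the synchronized array of period three $(z_0,z_1,z_2)=(1,-1,0)$. Here $p=(1,0,0)$, $u=(2,-1,-1)$ and $e=(1,1,1)$, so $\Phi=0$.

Make a perturbation of period three that changes $\langle z\rangle$ and $e$ by $\varepsilon\dot z$ and $\varepsilon\dot e$, with $\varepsilon>0$. Then $F_1=F_3=0$ and
$$
F_0=-4\varepsilon(\dot z_0+\dot z_1+\dot z_2)+O(\varepsilon^2),\qquad F_2=4\varepsilon(\dot e_0+\omega\dot e_1+\omega^2\dot e_2)+O(\varepsilon^2).
$$
We use the two perturbations below. In both, the second half of $\Phi$ is $O(\varepsilon^2)$.

- Change $z_1$ by $\pm\varepsilon$ in every neuron. Then $\dot z=\pm(0,1,0)$ and $\dot e=\pm(1,-1,0)$. Both signs are allowed, so $-\mu+\frac32\nu-\frac12\sigma=0$, that is,
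$$
3\nu=2\mu+\sigma. \tag{10}
$$
- Raise $z_2$ to $k\varepsilon$ in the last neuron only. Then $\langle z\rangle_2=\varepsilon$ and $\langle p\rangle_2=\varepsilon/k$, so $\dot z=(0,0,1)$ and $\dot e=(0,1,3/k-1)$. This gives $-\mu-\frac3{2k}\nu+(1-\frac3{2k})\sigma\le0$. By (10),
$$
(k-2)\sigma\le(k+1)\mu. \tag{11}
$$

Next take the synchronized array $z=(4,-7,-6,-2,-1,0)$. For it,
$$
p=(4,0,0,0,0,0),\qquad u=(11,-1,-4,-1,-1,-4),\qquad e=(1,1,4,1,1,4).
$$
Since $e$ has period three, $F_1=F_3=0$. Also $\hat z_0=-12$, $\hat e_2=6\omega$ and $\hat u_2=12-6\omega$. Therefore $F_0=48$ and $F_2=-24-12\sqrt3\,\mathrm i$. We get $4\mu-2\nu-\sigma\le0$, and by (10),
$$
8\mu\le5\sigma. \tag{12}
$$
Inequalities (11) and (12) imply $(3k-21)\mu\le0$. As $k\ge8$, we have $\mu=0$. Then (10)–(12) give $\sigma=\nu=0$.

*Step 2: the rest of $L_1$.* The synchronized pattern $z_t=2+(-1)^t$ has $F_1=0$ and $F_3=24$. The coefficient of $F_3$ is nonnegative, so it must vanish.

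Now take synchronized arrays with $z_0=1$ and all other entries nonpositive. Here $\hat p_1=1$. The five sixth roots of unity other than $1$ positively span $\mathbb C$, so $\hat z_1$ can be any complex number. The same is then true of $\hat u_1=(1-e^{\mathrm i\pi/3})\hat z_1$. Since $F_1=\hat u_1-|\hat u_1|^2/3$, taking $\hat u_1$ small in every direction shows that $L_1=0$.

*Step 3: $L_2$.* Let the first $k-1$ neurons follow a sequence $z$ and the last follow $z^*$, with associated $p$ and $p^*$. Put $\xi=z-z^*$. The second half of $\Phi$ equals
$$
\frac{k-1}{k^2}\,F(\xi,\,p-p^*).
$$
Choose $z_0=k/(k-1)$ and $z_0^*=z_0-7/6$, which is negative because $k\ge8$. At the other times, choose both sequences negative, with arbitrary differences.

Then $p-p^*=(1,0,0,0,0,0)$ and $\xi_0=7/6$, while $u_t=\xi_t-\xi_{t+1}$ is an arbitrary sequence with sum zero. Consequently $\hat u_1,\hat u_2\in\mathbb C$ and $\hat u_3\in\mathbb R$ are arbitrary, and $F_m=\hat u_m-|\hat u_m|^2/3$ for $m=1,2,3$.

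Take $\hat u_1=\hat u_2=\hat u_3=g$ with $g=29/10$. Then $\xi_t=7/6-(6-t)g/6$ for $1\le t\le5$. It follows that
$$
F_0=\tfrac52g-7=\tfrac14>0,\qquad F_1=F_2=F_3=g-g^2/3>0 .
$$
The coefficients of the four real parts in $L_2$ are nonnegative, so they all vanish. The remaining quantities $\operatorname{Im}F_m=\operatorname{Im}\hat u_m$, for $m=1,2$, are arbitrary. Thus $L_2=0$, a contradiction. ∎

### C. Conclusion

Fix $k\ge8$. By Lemma 5, finitely many vectors $\Phi_{1,3}(z^{(i)})$ and finitely many vectors of $-\mathcal K$ have the origin in the interior of their convex hull. This property survives small perturbations, and $\Phi_{\gamma,\theta}(z)$ is continuous in $(\gamma,\theta)$.

For some $\gamma>1$ and $\theta<3$, we can therefore write a fixed nonzero vector of $\mathcal K$ as
$$
\sum_i\lambda_i\Phi_{\gamma,\theta}(z^{(i)})-\kappa,\qquad\lambda_i\ge0,\ \kappa\in\mathcal K .
$$
The sum over $i$ is then a nonzero element of $\mathcal K$. Since $\Phi$ is positively homogeneous of degree two, the patterns $\sqrt{\lambda_i}\,z^{(i)}$ with $\lambda_i>0$ satisfy the hypothesis of Lemma 4. Hence $c_k<3$.

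It remains to make the gap uniform. Take the finite family obtained for width $8$. In each of its patterns, a fraction $1/8$ of the neurons follows one sequence and the rest follow another. For such patterns, $\Phi$ depends on the width only through this fraction, and does so continuously.

At width $k$, use the same sequences with the fraction $\lfloor k/8\rfloor/k$. The perturbation argument then gives a single $\theta<3$ that is unsafe for all sufficiently large $k$. Each of the finitely many remaining widths $k\ge8$ has $c_k<3$, which completes the proof. ∎

## References

[1] T. Tholeti and S. Kalyani, "Tune smarter not harder: A principled approach to tuning learning rates for shallow nets," *IEEE Trans. Signal Process.*, vol. 68, pp. 5063–5078, 2020.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] S. K. Kumar, "GD doesn't make the cut: Three ways that non-differentiability affects neural network training," arXiv:2401.08426.

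[4] J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar, "Gradient descent on neural networks typically occurs at the edge of stability," arXiv:2103.00065.

[5] A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari, "The large learning rate phase of deep learning: the catapult mechanism," arXiv:2003.02218.

[6] D. Meltzer, M. Chen and J. Liu, "Catapult dynamics and phase transitions in quadratic nets," arXiv:2301.07737.

[7] K. Nar and S. S. Sastry, "Step size matters in deep learning," arXiv:1805.08890.

[8] L. Chen and J. Bruna, "Beyond the edge of stability via two-step gradient updates," arXiv:2206.04172.

[9] B. Li, M. Li, D. Wu and T. Wang, "Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics," arXiv:2610.42118.

[10] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, pp. 229–235, 1970.

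[11] R. Aharoni, P. Duchet and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, pp. 134–138, 1984.

[12] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[13] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553.

[14] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.

[15] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[16] N. Bousselmi, J. M. Hendrickx and F. Glineur, "Interpolation conditions for linear operators and applications to performance estimation problems," *SIAM J. Optim.*, vol. 34, 2024.
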